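# The Memory Needed to Avoid Catastrophic Forgetting in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner sees each task once and must stay accurate on all of them. For linear models, it can do so by keeping a summary of each of the $T$ tasks, or by keeping the full $p\times p$ covariance matrix. In this paper, we determine how much less memory is possible. We consider bounded, noiseless data with polynomially many examples, and require root mean squared error at most a small constant $\varepsilon$ on every task. We show that the optimal memory of a learner that returns a linear predictor is $\min\{T,\,p^{2-\Theta(\varepsilon)}\}$ bits, up to logarithmic factors. The lower bound holds for all algorithms, and the upper bound is polynomially smaller than the covariance matrix at every fixed accuracy. If the learner may return a nonlinear predictor, the optimal memory drops to $\tilde\Theta(\min\{T,p\})$.

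## 1 Introduction

In continual learning, tasks arrive in sequence and past data is lost unless it is stored. Replay, regularization and projection methods all spend memory to prevent Catastrophic Forgetting. A basic question is how much memory is necessary.

Chen, Papadimitriou and Peng (2022) constructed hypothesis classes for which accuracy on every task requires memory linear in the number of tasks. Most of the theory of forgetting, however, concerns realizable linear regression, which also describes wide networks in the Neural Tangent Kernel regime. There the growth must stop, since $O(p^2)$ numbers summarize any stream. To our knowledge, at constant accuracy and with polynomially many tasks, the best upper bound was $\tilde O(\min\{T,p^2\})$ and no lower bound superlinear in $p$ was known. It was thus open whether memory comparable to the size of the model can protect every task.

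We settle this question. Our results are the following.

- Every learner that returns a linear predictor with error $\varepsilon$ on every task needs $\Omega_\varepsilon(\min\{T,p^{2-300\varepsilon}\})$ bits (Theorem 1).
- A one-pass projection method achieves error $\varepsilon$ on every example with $\tilde O(p^{2-\varepsilon/100})$ bits (Theorem 2). The best possible saving in the exponent is therefore $\Theta(\varepsilon)$.
- For learners that may return any predictor, the optimal memory is $\tilde\Theta(\min\{T,p\})$ (Theorem 3). The nearly quadratic cost comes from merging all the tasks into one weight vector.

## 2 Related Works

Orthogonal Gradient Descent (Farajtabar et al., 2020) projects updates away from stored features, and Min et al. (2023) sketch these features. Doan et al. (2021) describe interference through the principal angles between task subspaces, and bound forgetting through the part of the features that the memory misses. We use both viewpoints. Evron et al. (2022) identify small angles as the worst case for repeated projections. Li, Wu and Braverman (2025) prove a memory–risk trade-off for quadratic regularizers and leave replay and projection methods open. All these works analyze specific algorithms.

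Among bounds for all algorithms, the closest is that of Dagan, Kur and Shamir (2019). They show that streaming regression needs $\Omega(p^2)$ bits at accuracy $\varepsilon\asymp p^{-1/2}$, while our accuracy is constant. Cormode, Dickens and Woodruff (2018) give lower bounds for $\ell_\infty$ regression with arbitrary labels. Xu (2027) studies one-shot compression for rank- and norm-constrained edits, where the old tasks need not have an exact common solution. Knoblauch and Diethe (2026) ask whether constraints $|y-\langle w,x\rangle|\le\varepsilon$ force memory to grow in a bit model. We show that in high dimension they do even without noise, and we locate where this growth stops.

Several tools come from elsewhere. The use of hypercontractivity against one-way protocols follows Gavinsky et al. (2007) and Verbin and Yu (2011). Ellis et al. (2024) transfer it from Gaussian space to compact groups by a coupling. Matrix powers are estimated by chaining independent sketches in Li, Nguyen and Woodruff (2014). Our selection rule is related to online row sampling (Cohen, Musco and Pachocki, 2016), and its noisy vote adapts the robust streaming technique of Hassidim et al. (2020). The lower bound in Theorem 3 is a linear version of a construction of Chen, Papadimitriou and Peng (2022).

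## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A contraction is a matrix of spectral norm at most $1$. A Haar matrix is a uniformly random orthogonal matrix. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors and factors depending only on $\varepsilon$.

### 3.2 Continual Learning

A stream consists of at most $N$ examples $(x_t,y_t)\in\mathbb R^p\times\mathbb R$, split into at most $T\le N$ consecutive tasks $\mathcal T_\tau$. It is *valid* if $\|x_t\|\le1$ and $y_t=\langle w^\star,x_t\rangle$ for all $t$, for some $w^\star$ with $\|w^\star\|\le1$. The stream is fixed in advance and otherwise arbitrary.

Our algorithms use homogeneous coordinates in dimension $\bar p=p+1$:
$$a_t=\tfrac1{\sqrt2}(x_t,-y_t),\qquad u=\frac{(w^\star,1)}{\|(w^\star,1)\|},\qquad e=(0,\dots,0,1).$$
Then $\|a_t\|\le1$, $\langle a_t,u\rangle=0$ and $\langle e,u\rangle^2\ge1/2$.

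### 3.3 Memory model

We use the model of Dagan, Kur and Shamir (2019).

**Definition 1 (Learner with $s$ bits).** The learner holds a state in $\{0,1\}^s$, updates it after each example, and maps the final state to a predictor $f:\mathbb R^p\to\mathbb R$. These maps are arbitrary measurable functions. They may depend on the time and on a read-only random string, which is not charged. The learner is told when a task ends. It is *proper* if $f=\langle w,\cdot\rangle$ for some $w\in\mathbb R^p$, of any norm.

## 4 Analysis of the memory cost of not forgetting

We first define the quantity to be controlled. We then prove lower and upper bounds for proper learners, and finally turn to general predictors.

### 4.1 A definition of worst-task forgetting

Each task can be fitted exactly when it arrives, so we measure its forgetting by its final error.

**Definition 2 (Worst-task forgetting).** For a predictor $f$, let
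$$\mathcal F(f)=\max_\tau\Big(\frac1{|\mathcal T_\tau|}\sum_{(x,y)\in\mathcal T_\tau}(f(x)-y)^2\Big)^{1/2}.$$
Let $\mathrm{Mem}$ be the least $s$ for which some learner achieves $\mathcal F(f)\le\varepsilon$ with probability at least $2/3$ on every valid stream. Let $\mathrm{Mem}_{\rm prop}$ be the same quantity for proper learners. Both depend on $p,T,N,\varepsilon$.

Random projection (Blum, 2006) gives a standard baseline.

**Proposition 1 (One summary per task).** For $0<\varepsilon<1$, $\mathrm{Mem}_{\rm prop}=O(T\varepsilon^{-4}\log^3(2N/\varepsilon))$.

*Proof.* See Appendix 6.2.

Treating the whole stream as one task shows that the *average* error is cheap to control. The difficulty is to protect each task.

### 4.2 Small angles between tasks force nearly quadratic memory

We start from the fact that a short summary of several rotations says very little about a long product of them.

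**Lemma 1 (Long products are unpredictable).** Let $n\ge12$ and $m\ge2$. Let $O_1,\dots,O_m$ and $V=(V_1,\dots,V_{m-1})$ be independent $n\times n$ Haar matrices, and set $R=O_mV_{m-1}O_{m-1}\cdots V_1O_1$. Let $\mathsf M\in\{0,1\}^s$ be a function of $O_1,\dots,O_m$, where $1\le s\le n^{2-2/m}/32$. If $\theta,\theta'$ are functions of $(\mathsf M,V)$ with values in the unit ball, then
$$\mathbb E\langle\theta,R\theta'\rangle^2\le 2/n.$$

*Proof.* See Appendix 6.3.

**Theorem 1 (Lower bound for proper learners).** For every $0<\varepsilon\le1/200$ there is $c_\varepsilon>0$ such that, for all $p$ and all $N\ge T$,
$$\mathrm{Mem}_{\rm prop}\ge c_\varepsilon\min\{T,\;p^{2-300\varepsilon}\}.$$

*Proof.* See Appendix 6.4.

The hard stream has one example per task. It shows random points of a subspace $U_A$, then random points of a subspace $U_B$, all with label $0$. It ends with one point $g$ of label $1/4$. Three features make it hard.

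- Most principal angles between $U_A$ and $U_B$ are of order $\varepsilon$, and their distribution has a heavy tail.
- Up to noise, $g=Hg+\kappa(a^\star+b^\star)$. Here $a^\star$ and $b^\star$ are two past examples that the learner cannot single out, and $\kappa$ is a small multiple of $1/\varepsilon$.
- The operator $H$ is a combination of products of $\Omega(1/\varepsilon)$ rotations. By Lemma 1 the learner cannot correlate with $Hg$, so fitting $g$ makes it forget $a^\star$ or $b^\star$.

### 4.3 Sketched projections break the quadratic barrier

Our learner fills a small buffer with examples and projects softly away from them. When the buffer is full, it records a sketch and empties the buffer. The examples seen between two such moments form a *block*.

For sufficiently large absolute constants $C_1,C_2$, set
$$q=\lceil24/\varepsilon\rceil,\quad J=2q,\quad F=2\cdot10^6q^2\bar p+1,\quad \ell=\lceil\log_2(100N)\rceil,\quad h=\lceil20\ell^2\sqrt F\rceil,$$
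$$\Lambda=C_1J\log(2N),\quad k=\lceil C_2\,\bar p^{\,1-1/J}\Lambda^{1/J}\rceil,\quad r=\lceil\sqrt{FJk}\rceil .$$
Let $A$ be the matrix whose columns are the buffered examples, and let $\Pi=(I+AA^\top)^{-1}$. Write $\Pi_b$ for the value of $\Pi$ at the end of block $b$, and set $Q_b=\Pi_b\cdots\Pi_1$ and $Q_0=I$. During block $b$ we write $Q=Q_{b-1}$. The matrix $Q$ is never stored.

> **Algorithm 1 (Sketched block projections)**
>
> 1. Draw probes $g_1,\dots,g_h\sim\mathcal N(0,I_{\bar p})$ and matrices $G_1,\dots,G_J\in\mathbb R^{\bar p\times k}$ with $\mathcal N(0,1/k)$ entries, all independent. Maintain $A$, all $Qg_i$ and all $QG_j$.
> 2. On example $a$, probe $i$ votes *keep* if $|\langle Qg_i,\Pi a\rangle|>1/(100q)$. Let $\bar v$ be the fraction of such votes. Append $a$ to $A$ with probability $1/(1+\exp(-4\ell(\bar v-\frac12)))$. Abort once $F$ examples have been kept in total.
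> 3. When $A$ has $r$ columns, or the stream ends, close block $b$. Record $Z_bG_1,\dots,Z_bG_J$, where $Z_b=\frac12(\Pi_b+Q_{b-1})$. Multiply all $Qg_i$ and $QG_j$ by $\Pi_b$, and empty $A$.
> 4. Compute $w$ from the recorded sketches (Appendix 6.5, Step 5).

**Theorem 2 (Upper bound for proper learners).** For $0<\varepsilon<1$, there is a proper learner with
$$O\big(\varepsilon^{-3}\,p^{2-\varepsilon/100}\log^3(2pN)\big)$$
bits whose output satisfies $\max_t|\langle w,x_t\rangle-y_t|\le\varepsilon$ with probability at least $2/3$ on every valid stream.

*Proof.* See Appendix 6.5.

Few blocks are created, and a single quadratic form controls all the examples of a block. A polynomial of degree $O(1/\varepsilon)$ in the block operators makes all these forms small at once. Such a polynomial can be evaluated from sketches of width $p^{1-\Omega(\varepsilon)}$. The length of the products involved thus sets the exponent in both theorems.

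### 4.4 Nonlinear predictors need only linear memory

An improper learner can keep a compressed copy of its whole trajectory. At test time it looks for a moment at which the input was fitted, without being given the task identity.

**Theorem 3 (Improper learners).** For $0<\varepsilon<1$, there is a learner with $O(p\,\varepsilon^{-2}\log^6(2pN/\varepsilon))$ bits that achieves $\max_t|f(x_t)-y_t|\le\varepsilon$ with probability at least $2/3$ on every valid stream. Conversely, $\mathrm{Mem}=\Omega(\min\{T,p\})$ for $\varepsilon<1/4$.

*Proof.* See Appendix 6.6.

Together with Proposition 1, the three theorems give the following.

**Corollary 1 (Memory cost of not forgetting).** For fixed $\varepsilon\le1/200$ and $N\le p^{O(1)}$,
$$\Omega_\varepsilon\big(\min\{T,p^{2-300\varepsilon}\}\big)\le\mathrm{Mem}_{\rm prop}\le\tilde O\big(\min\{T,p^{2-\varepsilon/100}\}\big),\qquad \mathrm{Mem}=\tilde\Theta(\min\{T,p\}).$$

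## 5 Conclusion

In noiseless linear regression, the memory needed to protect every task grows linearly with the number of tasks and then saturates. It saturates at $p^{2-\Theta(\varepsilon)}$ for linear predictors and at $\tilde\Theta(p)$ for general ones. The two differ on long streams, with more tasks than parameters. The constant in $\Theta(\varepsilon)$ remains undetermined. Our algorithms also rely on exact labels, and we have not optimized their running time.

## 6 Appendix

We analyze the algorithms in exact arithmetic and account for rounding in Appendix 6.7.

### 6.1 Two standard facts

**Fact 1** (Gaussian concentration; see Vershynin, 2018). There is an absolute constant $C_0\ge1$ with the following property. Let $G\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/k)$ entries, let $v,v'$ be fixed, and let $1\le\Lambda\le k$. With probability at least $1-\exp(-\Lambda)$,
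$$|v^\top(GG^\top-I)v'|\le C_0\sqrt{\Lambda/k}\,\|v\|\|v'\|,$$
and, if $k\le n$, also $\|GG^\top v'\|\le C_0\sqrt{n/k}\,\|v'\|$.

**Fact 2.** Let $z_1,\dots,z_L,z'$ be i.i.d., let $\mathsf M\in\{0,1\}^s$ be a function of $z_1,\dots,z_L$, and let $i$ be an independent uniform index. Then $(i,z_i,\mathsf M)$ and $(i,z',\mathsf M)$ are within total variation $\sqrt{s/L}$.

Indeed, by independence, the mutual informations between $\mathsf M$ and the $z_j$ sum to at most $s$. Pinsker's and Jensen's inequalities give the claim.

### 6.2 Proof of Proposition 1

Take $G\in\mathbb R^{p\times k}$ as in Fact 1, with $k=O(\varepsilon^{-2}\log(2N))$. With probability at least $0.9$, the vectors $G^\top w^\star$ and $G^\top x_t$ have norm at most $2$, and $|\langle G^\top w^\star,G^\top x_t\rangle-y_t|\le\varepsilon/2$ for all $t$. For each task, store the second moment matrix of $(G^\top x,y)$. These $O(Tk^2)$ numbers determine the forgetting of $w=Gz$ for every $z$. Return the best such $w$ with $\|z\|\le2$. ∎

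### 6.3 Proof of Lemma 1

We write the squared inner product as a matrix coefficient, average over $V$, and bound what remains by Gaussian hypercontractivity.

Let $\mathcal S$ be the space of traceless symmetric $n\times n$ matrices. Its dimension $d_\rho$ lies in $[n^2/2,n^2]$. The representation $\rho(O):A\mapsto OAO^\top$ on $\mathcal S$ is absolutely irreducible. In an orthonormal basis $(A_i)$, Schur orthogonality therefore says that the entries of $\rho(V_l)$ are orthogonal random variables with second moment $1/d_\rho$.

We may assume that $\theta,\theta'$ are unit vectors. Then
$$\langle\theta,R\theta'\rangle^2=\tfrac1n+\big\langle\theta\theta^\top-\tfrac In,\ \rho(R)(\theta'\theta'^\top-\tfrac In)\big\rangle .$$
It suffices to show that $\mathbb E\|Y\|_F\le1/n$, where $Y=\mathbb E[\rho(R)\mid\mathsf M,V]$.

Let $Z=\mathbb E[\rho(O_1)\otimes\dots\otimes\rho(O_m)\mid\mathsf M]$. Summing over the inner indices,
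$$Y_{i_mj_1}=\sum Z_{i_1j_1\cdots i_mj_m}\prod_{l<m}\rho(V_l)_{j_{l+1}i_l}.$$
Since $V$ is independent of $\mathsf M$, orthogonality gives
$$\mathbb E_V\|Y\|_F^2=d_\rho^{-(m-1)}\|Z\|_F^2.\tag{1}$$

**A Gaussian coupling.** Let $G=OP$ be the polar decomposition of a standard Gaussian $n\times n$ matrix. Then $O$ is Haar and independent of $P$. The map $A\mapsto\mathbb E[PAP]$ preserves $\mathcal S$, because $\mathbb EP^2=nI$, and it commutes with $\rho$. It is therefore multiplication by a scalar $\gamma$. Testing on $A=e_1e_2^\top+e_2e_1^\top$ gives $\gamma=\mathbb E[P_{11}P_{22}+P_{12}^2]\ge0$. Hence
$$\mathbb E[(\operatorname{tr}P)^2+\operatorname{tr}P^2]=n(n-1)\gamma+2n\,\mathbb EP_{11}^2\le n^2\gamma+2n^2 .$$
We have $\mathbb E\operatorname{tr}P^2=n^2$ and $\mathbb E\operatorname{tr}P^4=n^2(2n+1)$, so Hölder's inequality gives $(\mathbb E\operatorname{tr}P)^2\ge n^3/3$. Thus $\gamma\ge n/3-1\ge n/4$.

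Define $\tilde\rho(G)_{ij}=\langle A_i,GA_jG^\top\rangle$. Then $\mathbb E[\tilde\rho(G)\mid O]=\gamma\rho(O)$. The entries of $\tilde\rho(G)$ are the Gaussian quadratic forms of the orthonormal traceless symmetric matrices $A_j\otimes A_i$. So they are orthogonal, with second moment $2$.

**Hypercontractivity.** Fix a tensor $W$ with $\|W\|_F=1$, and let $\varphi=\langle W,\bigotimes_l\rho(O_l)\rangle$. Then $\gamma^m\varphi$ is a conditional expectation of $\tilde\varphi=\langle W,\bigotimes_l\tilde\rho(G_l)\rangle$. This is a Gaussian polynomial of degree $2m$ with $L^2$ norm $2^{m/2}$. Such polynomials satisfy $\|\tilde\varphi\|_{L^r}\le(r-1)^m\|\tilde\varphi\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapter 5). Taking $r=2s$,
$$\|\varphi\|_{L^{2s}}\le(8\sqrt2\,s/n)^m.$$

If a value of $\mathsf M$ has probability $\pi$, Hölder's inequality bounds $|\mathbb E[\varphi\mid\mathsf M]|$ at that value by $\pi^{-1/(2s)}\|\varphi\|_{L^{2s}}$. This holds for every $W$, so $\|Z\|_F\le\pi^{-1/(2s)}(8\sqrt2s/n)^m$. Over at most $2^s$ values, $\sum\pi^{1-1/(2s)}\le\sqrt2$. With (1),
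$$\mathbb E\|Y\|_F\le\sqrt2\,d_\rho^{-(m-1)/2}\Big(\frac{8\sqrt2s}n\Big)^m\le\sqrt2\,n\Big(\frac{16s}{n^2}\Big)^m\le\frac1n .\qquad∎$$

### 6.4 Proof of Theorem 1

We construct two subspaces and plant one special example in each. We then show that the planting is invisible to the learner, and apply Lemma 1 to the unplanted stream.

Let $m=\lfloor1/(100\varepsilon)\rfloor\ge2$, so that $2/m\le300\varepsilon$. Suppose that a proper learner succeeds with $s<c\min\{T,p^{2-2/m}\}$, where $c>0$ is sufficiently small in terms of $\varepsilon$. The one-example streams $(e_1,\pm1)$ show that $s\ge1$. Hence $p$ and $T$ are as large as we wish in terms of $\varepsilon$.

**Step 1: two subspaces.** Let $K=4m+1$, and index $\mathbb R^K$ by $\mathbb Z_K=\{-2m,\dots,2m\}$. For $1\le k\le2m$, define the unit vectors
$$\alpha_k(j)=\sqrt{\tfrac2K}\sin\tfrac{2\pi k(j-1/2)}K,\qquad\beta_k(j)=\sqrt{\tfrac2K}\sin\tfrac{2\pi kj}K .$$
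They span the Fourier plane $E_k$ of frequency $k$. Their angle is $\phi_k=\pi k/K$, and $\sin\phi_k\ge2k/K$. The $\alpha_k$ span $\{v:v_{1-j}=-v_j\ \forall j\}$, and the $\beta_k$ span $\{v:v_{-j}=-v_j\ \forall j\}$. Let $E_0$ be the line of constant vectors, and let $P_k$ be the orthogonal projection onto $E_k$.

Set $n=\lfloor p/(24m^2)\rfloor$, $n_0=4m^2n$, and $n_k=\lceil n_0/k^2\rceil\ge n$ for $k\ge 1$. The space
$$\mathcal H=\bigoplus_{k=0}^{2m}E_k\otimes\mathbb R^{n_k}$$
has dimension $d\le6n_0\le p$. All examples will lie in a fixed copy of $\mathcal H$ in $\mathbb R^p$, so we may project the learner's output onto it. For a Haar matrix $\Omega$ on $\mathcal H$, let
$$U_A=\Omega\bigoplus_{k\ge1}\alpha_k\otimes\mathbb R^{n_k},\qquad U_B=\Omega\bigoplus_{k\ge1}\beta_k\otimes\mathbb R^{n_k},$$
with orthogonal projections $P_A$ and $P_B$.

Let $\zeta\in\mathbb R^K$ be the indicator of the cyclic interval $\{j:|j|>m\}$, and let $e_0$ be the indicator of $\{0\}$. Define operators $H_k$ on $E_k$ and $H$ on $\mathcal H$ by
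$$H_k=\frac{n_0}{n_k}\cdot\frac K{2m}\,P_k\zeta e_0^\top P_k,\qquad H=\Omega\Big(\bigoplus_kH_k\otimes I_{n_k}\Big)\Omega^\top .$$
Then $H_0$ is the identity of $E_0$. For $k\ge1$ we have $\|P_ke_0\|=\sqrt{2/K}$, and a geometric sum gives $\|P_k\zeta\|\le\sqrt{2/K}/\sin\phi_k$. Therefore $\|H_k\|\le k^2/(m\sin\phi_k)\le3k$ and $\|I-H_k\|\le4k$.

The coordinates of any $v\in E_k$ in the basis $(\alpha_k,\beta_k)$ have absolute value at most $\|v\|/\sin\phi_k\le K\|v\|/(2k)$. Splitting each $I-H_k$ along this basis gives
$$I=H+X_A+X_B,\qquad\|X_A\|,\|X_B\|\le\kappa:=2K\le10m,\tag{2}$$
where $X_A$ has range in $U_A$ and $X_B$ has range in $U_B$.

**Step 2: the stream.** Given $\Omega$, draw independently
$$g\sim\mathcal N\Big(0,\frac I{2d}\Big),\quad\xi_A\sim\mathcal N\Big(0,\frac{P_A-X_AX_A^\top/\kappa^2}{2d}\Big),\quad\xi_B\sim\mathcal N\Big(0,\frac{P_B-X_BX_B^\top/\kappa^2}{2d}\Big).$$
Set $a^\star=X_Ag/\kappa+\xi_A$ and $b^\star=X_Bg/\kappa+\xi_B$. Given $\Omega$, their laws are $\mu_A=\mathcal N(0,P_A/(2d))$ and $\mu_B=\mathcal N(0,P_B/(2d))$. By (2),
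$$g=Hg+\kappa(a^\star+b^\star-\xi_A-\xi_B).\tag{3}$$

Let $L=\min\{\lfloor(T-1)/2\rfloor,p^2\}$. The *null stream* consists of $L$ fresh samples from $\mu_A$ with label $0$, then $L$ fresh samples from $\mu_B$ with label $0$, then $(g,1/4)$. Each example is a task. The *planted stream* replaces a uniformly chosen entry of the first list by $a^\star$, and an independently chosen entry of the second by $b^\star$.

Let $P_\perp$ project onto $(U_A+U_B)^\perp$, which has dimension $n_0\ge d/6$. With probability tending to $1$ as $p$ grows, all examples have norm at most $1$ and $\|P_\perp g\|\ge1/4$. The stream is then valid, with $w^\star=P_\perp g/(4\|P_\perp g\|^2)$. Fix the learner's random string so that it succeeds on the planted stream with probability at least $0.65$. Let $\mathsf M_A$ and $\mathsf M_B$ be its states after the two lists. Its output $w$ is a function of $(\mathsf M_B,g)$.

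Let $\sigma>0$ be a constant depending only on $m$, chosen in Step 5. Let $\mathcal E$ be the event that
$$|\langle w,a^\star\rangle|,\,|\langle w,b^\star\rangle|\le\varepsilon,\quad\langle w,g\rangle\ge\tfrac14-\varepsilon,\quad\|g\|\le1,\quad\|P_Aw\|,\|P_Bw\|\le\sigma\sqrt d .$$
Given $(\Omega,g)$, there are at most $2^s$ possible outputs. A fixed vector with $\|P_Aw\|>\sigma\sqrt d$ has error at most $\varepsilon$ on a fresh sample from $\mu_A$ with probability at most some $\pi_0=\pi_0(\varepsilon,\sigma)<1$. The same holds for $B$. So the learner succeeds while violating the last condition of $\mathcal E$ with probability at most $2^{s+1}\pi_0^{L-1}$. For small $c$, it follows that $\Pr_{\rm planted}(\mathcal E)\ge0.6$.

**Step 3: removing the planted examples.** Let $\Xi=(\Omega,g,\xi_A,\xi_B)$. The event $\mathcal E$ is determined by $(\Xi,\mathsf M_B)$.

Apply Fact 2 conditionally on $\Omega$. Unplanting the first list changes the law of $(\Omega,a^\star,\mathsf M_A)$ by at most $\sqrt{s/L}$ in total variation. The conditional law of $(\Xi,\mathsf M_B)$ given this triple does not change.

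Once the first list is unplanted, $b^\star$ has law $\mu_B$ given $(\Omega,\mathsf M_A)$. The same argument, conditionally on $(\Omega,\mathsf M_A)$, unplants the second list. Hence
$$\Pr\nolimits_{\rm null}(\mathcal E)\ge0.6-2\sqrt{s/L}\ge\tfrac12 .\tag{4}$$
From now on we use the null stream. We generate its two lists by applying $P_A$ and $P_B$ to auxiliary Gaussian vectors independent of $\Omega$. The states then depend on $\Omega$ only through $(U_A,U_B)$.

**Step 4: the learner cannot correlate with $H$.** We claim that if $\theta,\theta'$ are functions of $(\mathsf M_B,g)$ in the unit ball, then
$$\mathbb E\langle\theta,H\theta'\rangle^2\le(2mK)^2\cdot\frac{4m}n .\tag{5}$$

The first $n$ coordinates of each $\mathbb R^{n_k}$ define a subspace $\mathcal H_0=\mathbb R^K\otimes\mathbb R^n$ of $\mathcal H$. Let $\Phi$ equal $\zeta e_0^\top\otimes I_n$ on $\mathcal H_0$ and zero on $\mathcal H_0^\perp$. Let $\Gamma=\bigoplus_kI_{E_k}\otimes\Gamma_k$, with independent Haar matrices $\Gamma_k$. The off-diagonal blocks of $\Gamma\Phi\Gamma^\top$ have mean zero, and
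$$\mathbb E[\Gamma\Phi\Gamma^\top]=\bigoplus_k\frac n{n_k}P_k\zeta e_0^\top P_k\otimes I_{n_k}.$$
Thus $H=2mK\,\mathbb E_\Gamma[\Omega\Gamma\Phi\Gamma^\top\Omega^\top]$. Replacing $\Omega$ by $\Omega\Gamma$ preserves its law and leaves $U_A$ and $U_B$ unchanged. By Jensen's inequality, it suffices to prove $\mathbb E\langle\theta,\Omega\Phi\Omega^\top\theta'\rangle^2\le4m/n$.

Take independent $n\times n$ Haar matrices $O_i,V_i$ for $1\le i\le2m$, and define
$$D_0=I,\qquad D_i=O_iD_{1-i},\qquad D_{-i}=V_iD_i .$$
Let $D$ act as $D_j$ on the $j$-th block of $\mathcal H_0$, and as the identity on $\mathcal H_0^\perp$. We may generate $\Omega$ as $\Omega'D$, with $\Omega'$ an independent Haar matrix. Then $\Omega'^\top U_A$ is the sum of a fixed subspace of $\mathcal H_0^\perp$ and
$$\{v\in\mathcal H_0:\ v_i=-O_iv_{1-i}\text{ for }1\le i\le2m,\ v_{-2m}=0\}.$$
So, given $\Omega'$, the subspace $U_A$ depends only on the $O_i$. Likewise $U_B$ depends only on the $V_i$, through the equations $v_{-i}=-V_iv_i$ and $v_0=0$.

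Condition on $\Omega'$, $g$, the auxiliary Gaussian vectors, the $O_i$ with $i>m$, and the $V_i$ with $i\ge m$. Now $\mathsf M_A$ is a function of $O_1,\dots,O_m$, and $\theta,\theta'$ are functions of $(\mathsf M_A,V_1,\dots,V_{m-1})$. For $|j|>m$ we have $D_j=W_jR$, where $R$ is the product of Lemma 1 and $W_j$ is a fixed orthogonal matrix. Writing $\theta_j,\theta'_j$ for the blocks of $\Omega'^\top\theta,\Omega'^\top\theta'$ in $\mathcal H_0$,
$$\langle\theta,\Omega\Phi\Omega^\top\theta'\rangle=\Big\langle\sum_{|j|>m}W_j^\top\theta_j,\ R\theta_0'\Big\rangle .$$
The sum has norm at most $\sqrt{2m}$. For small $c$ we have $n\ge12$ and $s\le n^{2-2/m}/32$, so Lemma 1 proves (5).

**Step 5: contradiction.** Given $\Omega$, the vectors $\xi_A,\xi_B$ are independent of $w$ and have covariance at most $I/(2d)$. Recall that $d\le24m^2n$. By (5) and Markov's inequality, there is a constant $C_m$ such that, with probability at least $0.8$,
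$$|\langle w,Hw\rangle|\le\frac{C_m\|w\|^2}{\sqrt d},\qquad|\langle w,Hg\rangle|\le\frac{C_m\|w\|\|g\|}{\sqrt d},\qquad|\langle w,\xi_A\rangle|,\,|\langle w,\xi_B\rangle|\le\frac{C_m\|w\|}{\sqrt d}.$$
Choose $\sigma$ so that $4\kappa(1+2\kappa)C_m\sigma=0.01$. By (4), some outcome satisfies both these bounds and $\mathcal E$. Since $d$ is large, (2) gives for this outcome
$$\|w\|^2\le\tfrac12\|w\|^2+\kappa(\|P_Aw\|+\|P_Bw\|)\|w\|,$$
so $\|w\|\le4\kappa\sigma\sqrt d$. Then (3) gives
$$\tfrac14-\varepsilon\le\langle w,g\rangle\le2\kappa\varepsilon+0.01 .$$
This is impossible, because $(2\kappa+1)\varepsilon\le21m\varepsilon\le0.21$. ∎

### 6.5 Proof of Theorem 2

We first show that the votes are reliable and that each block is controlled by one quadratic form. We then find a solution of low degree and recover it from the sketches.

If $k>\bar p$, then $\bar p^{1/J}<C_2\Lambda^{1/J}$, so $\bar p^2=O(\bar p^{\,2-1/(2J)}\log(2N))$. In this case, storing $\sum_ta_ta_t^\top$ and solving least squares on the unit ball meets the bound. Assume now that $k\le\bar p$, which implies $J\le\Lambda\le k$, and run Algorithm 1.

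**Step 1: the selection is reliable.** For the current example $a$, let $z=Q^\top\Pi a$. This vector is determined by the past decisions. We claim that, with probability at least $0.97$,
$$\|z\|<\tfrac1q\ \text{ for every discarded example},\qquad\|z\|>\tfrac1{1000q}\ \text{ for every kept example}.\tag{6}$$
The difficulty is that $z$ depends on the probes.

Call a probe *wrong* if it votes keep while $\|z\|\le1/(1000q)$, or does not vote keep while $\|z\|\ge1/q$. For a fixed sequence of decisions, the probes are wrong independently, each with probability below $0.008$. We will only use the bound $0.01$.

Fix a set $\mathcal I$ of $\ell$ probes, and let $\mathcal W$ be the event that at some time they are all wrong. Consider a reference process in which their keep votes are not counted. Its decisions are independent of these probes, so $\Pr'(\mathcal W)\le N\,100^{-\ell}$.

Given the probes and the past, let $\pi$ and $\pi'$ be the probabilities of keeping in the true and reference processes. Their log-odds differ by some $\eta$ with $0\le\eta\le4\ell^2/h\le1/(5\sqrt F)$. We have $\pi-\pi'=\pi(1-\pi')(1-\exp(-\eta))$, and $(1-\exp(-\eta))^2\le1/(2F)$. Therefore
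$$\Big(1-\frac1{2F}\Big)\frac{\pi^2}{\pi'}+\frac{(1-\pi)^2}{1-\pi'}=1+\frac{(\pi-\pi')^2}{\pi'(1-\pi')}-\frac{\pi^2}{2F\pi'}\le1 .$$
Let $\mathcal L$ be the likelihood ratio of the true process to the reference one. The display shows that $\mathcal L^2(1-\frac1{2F})^{\#\text{kept}}$ is a supermartingale under the reference process. At most $F$ examples are kept, so $\mathbb E'\mathcal L^2\le2$. By Cauchy–Schwarz, $\Pr(\mathcal W)\le\sqrt{2N}\,10^{-\ell}$.

If at least $h/4$ probes are wrong at some time, a uniformly random $\mathcal I$ lies among them with probability at least $5^{-\ell}$, since $h\ge20\ell$. Such a time therefore exists with probability at most $\sqrt{2N}\,2^{-\ell}\le0.02$. At any other time, the decision violates (6) with probability at most $\exp(-\ell)\le1/(100N)$. This proves the claim, and we assume (6) from now on.

**Step 2: there are few blocks.** The potential $\operatorname{tr}(Q^\top\Pi Q)$ is nonnegative and starts at $\bar p$. Closing a block replaces it by $\operatorname{tr}(Q^\top\Pi^2Q)$, which is no larger. By the Sherman–Morrison formula, keeping $a$ lowers it by
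$$\frac{\|z\|^2}{1+a^\top\Pi a}\ge\frac1{2\cdot10^6q^2}.$$
So the algorithm does not abort, and the number of blocks satisfies $B\le\min\{F/r,N\}+1$.

**Step 3: one quadratic form per block.** Let $S_b=\frac12(Z_b+Z_b^\top)$. This is a symmetric contraction with $S_bu=u$. We claim that every example $a$ of block $b$ satisfies, for all $\theta$,
$$|\langle a,\theta\rangle|\le\|\theta\|/q+\sqrt{6\,\theta^\top(I-S_b)\theta}.\tag{7}$$

Put $X=\theta^\top(I-Q)\theta\ge0$ and $Y=\theta^\top(I-\Pi_b)\theta\ge0$, so that $X+Y=2\theta^\top(I-S_b)\theta$. If $a$ was kept, then $I-\Pi_b\succeq aa^\top/2$, so $\langle a,\theta\rangle^2\le2Y$. If $a$ was discarded, let $\Pi\succeq\Pi_b$ be the matrix in use when it arrived. Then
$$\langle a,\theta\rangle=\langle z,\theta\rangle+\langle\Pi a,(I-Q)\theta\rangle+\langle a,(I-\Pi)\theta\rangle .$$
Since $Q$ is a contraction, $\|(I-Q)\theta\|^2\le2X$. Also $\|(I-\Pi)\theta\|^2\le\theta^\top(I-\Pi)\theta\le Y$. The claim follows from (6) and $\sqrt{2X}+\sqrt Y\le\sqrt{3(X+Y)}$.

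**Step 4: a solution of low degree.** Let $\mathrm{Ch}_q$ be the Chebyshev polynomial of degree $q$, and consider the Fejér polynomial
$$\psi(x)=\frac{1-\mathrm{Ch}_q(x)}{q^2(1-x)},\qquad\psi(\cos\phi)=\frac{\sin^2(q\phi/2)}{q^2\sin^2(\phi/2)}.$$
It has degree $q-1$ and $\psi(1)=1$. On $[-1,1]$ it satisfies $0\le\psi\le1$ and $(1-x)\psi(x)^2\le2/q^2$. The coefficients of $\mathrm{Ch}_q$ have $\ell_1$ norm at most $3^q$, by the three-term recurrence. Division by $1-x$ takes partial sums, so the coefficients of $\psi$ have $\ell_1$ norm at most $(1+3^q)/q\le3^q$.

For a word $\beta=(b_1,\dots,b_j)$, let $v_\beta=S_{b_j}\cdots S_{b_1}e$. For a vector $c$ indexed by the words of length less than $q$, let $\theta(c)=\sum_\beta c_\beta v_\beta$. For a probability vector $\lambda$ on the blocks, put $S_\lambda=\sum_b\lambda_bS_b$. Expanding the powers of $S_\lambda$ gives $\psi(S_\lambda)e=\theta(c_\lambda)$, where $c_\lambda$ depends only on $\lambda$ and $\psi$.

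Let $\mathcal C$ be the convex hull of the $c_\lambda$. It is compact and known to the learner. Since $uu^\top\preceq\psi(S_\lambda)\preceq I$, every $c\in\mathcal C$ satisfies
$$\|c\|_1\le3^q,\qquad\|\theta(c)\|\le1,\qquad\langle e,\theta(c)\rangle\ge\tfrac12 .\tag{8}$$
The function $\theta(c)^\top(I-S_\lambda)\theta(c)$ is convex in $c$ and linear in $\lambda$. It is at most $2/q^2$ at $c=c_\lambda$. By the minimax theorem,
$$\min_{c\in\mathcal C}\max_b\ \theta(c)^\top(I-S_b)\theta(c)\le2/q^2 .\tag{9}$$

**Step 5: decoding.** From the sketches and the $G_i$, the learner can compute
$$\hat S_b^{(i)}=\tfrac12\big(Z_bG_iG_i^\top+G_iG_i^\top Z_b^\top\big),\qquad\hat v_\beta=\hat S^{(j)}_{b_j}\cdots\hat S^{(1)}_{b_1}e$$
for all words of length $j\le J$. We claim that, with probability at least $0.99$, all these words and all $v\in\{e,a_1,a_2,\dots\}$ satisfy
$$|\langle v,\hat v_\beta-v_\beta\rangle|\le\nu:=9^{-q}/(2q^2).\tag{10}$$

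The $G_i$ do not affect the decisions, so we may treat the $Z_b$ as fixed. By telescoping,
$$\langle v,\hat v_\beta-v_\beta\rangle=\sum_{i\le j}v^\top S_{b_j}\cdots S_{b_{i+1}}\big(\hat S^{(i)}_{b_i}-S_{b_i}\big)\hat v_{(b_1,\dots,b_{i-1})}.$$
Apply Fact 1 to $G_i$, conditionally on $G_1,\dots,G_{i-1}$, for all words and all $v$. There are $(2N)^{O(J)}$ applications, so for large $C_1$ they all succeed with probability at least $0.99$. By induction, $\|\hat v_{(b_1,\dots,b_{i-1})}\|\le(C_0^2\bar p/k)^{(i-1)/2}$. The $i$-th term is then at most $\sqrt{\Lambda/\bar p}\,(C_0^2\bar p/k)^{i/2}$ in absolute value. By the choice of $k$, the sum is at most $2q(C_0^2/C_2)^q$, which is below $\nu/2$ for large $C_2$. This proves (10).

Each quadratic form in (9) is a known linear combination of numbers $\langle e,v_\beta\rangle$ with $|\beta|<J$. Its coefficients have $\ell_1$ norm at most $2\cdot9^q$. Substituting $\langle e,\hat v_\beta\rangle$ therefore estimates it within $1/q^2$, uniformly over $\mathcal C$.

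The learner picks $\hat c\in\mathcal C$ that minimizes the largest estimate. The true value of every form at $\hat c$ is then at most $4/q^2$. By (7) and (8), $|\langle a_t,\theta(\hat c)\rangle|\le6/q$ for all $t$. Let $\hat\theta=\sum_\beta\hat c_\beta\hat v_\beta$. By (8) and (10),
$$|\langle a_t,\hat\theta\rangle|\le7/q,\qquad\langle e,\hat\theta\rangle\ge\tfrac12-\tfrac1q\ge0.45 .$$
The learner returns $w$, the first $p$ coordinates of $\hat\theta/\langle e,\hat\theta\rangle$. For every $t$,
$$|\langle w,x_t\rangle-y_t|=\frac{\sqrt2\,|\langle a_t,\hat\theta\rangle|}{\langle e,\hat\theta\rangle}\le\frac{22}q\le\varepsilon .$$

**Step 6: memory.** The learner stores $O(\bar p(r+h+BJk))$ numbers. Since $Jk\le F$, this is
$$O\big(\bar p\sqrt{FJk}+\bar ph\big)=O\big(q^{3/2}\,\bar p^{\,2-1/(2J)}\log^2(2N)\big).$$
Each number takes $O(q\log(2pN))$ bits by Appendix 6.7. Finally $1/(2J)=1/(4q)\ge\varepsilon/100$. ∎

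### 6.6 Proof of Theorem 3

For the upper bound, we average the projections with checkpoints at all dyadic scales, which makes the trajectory compressible. The lower bound follows from Fact 2.

**The trajectory.** Let $L=\max\{2,\lceil\log_2N\rceil\}$ and $\eta=1/L$. Pad the stream with zero examples to length $2^L$, and view the times as the leaves of a binary tree. For a leaf $t$, let $R_t$ be the orthogonal projection onto $a_t^\perp$. For a node $v$ with left child $v'$ and right child $v''$, let
$$R_v=\eta I+(1-\eta)R_{v''}R_{v'}.$$
Let $G\in\mathbb R^{\bar p\times k}$ be as in Fact 1, with $k=O(\log(2N))$ large enough. The learner applies $R_{\rm root}$ to $G$ recursively as the examples arrive. This requires only the current matrix and the inputs of the $O(L)$ unfinished nodes.

Let $Y_v$ be the input of node $v$, and let $\Delta_v=R_vY_v-Y_v$. The output $H_t$ of leaf $t$ equals $G$ plus at most $L+1$ increments. These are $\Delta_t$ and the $\Delta_v$ of the left siblings along the path from $t$ to the root. Moreover $H_t=W_tG$, where $W_t$ does not depend on $G$ and satisfies $W_t^\top a_t=0$ and $W_tu=u$.

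Let $E_v=\|Y_v\|_F^2-\|R_vY_v\|_F^2$. At a leaf, $E_v=\|\Delta_v\|_F^2$. At an inner node, expanding the squared norm of the convex combination gives
$$E_v=(1-\eta)(E_{v'}+E_{v''})+\frac\eta{1-\eta}\|\Delta_v\|_F^2 .$$
Unrolling this identity and using $(1-\eta)^L\ge1/4$, we obtain
$$\sum_v\|\Delta_v\|_F^2\le4L\|G\|_F^2 .\tag{11}$$
With probability at least $0.95$, $\|G\|_F^2\le20\bar p$. The learner aborts otherwise.

**Compression.** Let $\delta=\varepsilon/(25(L+1))$, and take $\Lambda=O(\log(2N))$ large enough. If $\|\Delta_v\|_F\le\delta$, store nothing and set $\hat\Delta_v=0$. Otherwise take an independent $G_v\in\mathbb R^{\bar p\times k_v}$ as in Fact 1, with $k_v=\lceil C_0^2\Lambda\|\Delta_v\|_F^2/\delta^2\rceil$. Store $v$, $k_v$ and $G_v^\top\Delta_v$, and set $\hat\Delta_v=G_vG_v^\top\Delta_v$. By (11), this takes $O(\bar p\,\varepsilon^{-2}\log^5(2N))$ numbers in total.

Apply Fact 1 to each column. With probability at least $0.99$, $\|(\hat\Delta_v-\Delta_v)^\top z\|\le\delta$ for all nodes $v$ and all $z\in\{e,a_1,a_2,\dots\}$. Let $\hat H_t$ be the estimate of $H_t$ built from the $\hat\Delta_v$.

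**Prediction.** Given $x$, choose a time $t$ and a label $y\in[-1,1]$ that minimize $\|\hat H_t^\top(x,-y)\|$, and return $f(x)=y$.

Suppose $x=x_i$, and write $z_y=(x_i,-y)=\sqrt2a_i+(y_i-y)e$. For all $t$ and $y$,
$$\|(\hat H_t-H_t)^\top z_y\|\le4(L+1)\delta=4\varepsilon/25 .$$
Since $H_i^\top z_{y_i}=0$, the chosen pair satisfies $\|H_t^\top z_y\|\le8\varepsilon/25$.

Now apply Fact 1 to an orthonormal basis of each of the $O(N^2)$ spaces $W_t^\top\operatorname{span}(a_i,e)$. With probability at least $0.99$, $G^\top$ shrinks no vector of these spaces by more than a factor of $2$. Then
$$\|H_t^\top z_y\|\ge\tfrac12\|W_t^\top z_y\|\ge\tfrac12|\langle z_y,u\rangle|\ge\frac{|y-y_i|}{2\sqrt2}.$$
Hence $|f(x_i)-y_i|\le16\sqrt2\,\varepsilon/25<\varepsilon$.

**Lower bound.** Now let $L=\min\{\lfloor T/2\rfloor,\lfloor p/101\rfloor\}$. We may assume $L\ge1$, since one bit is always needed. For $i\le L$ and $j\le100L$, put $x(i,j)=(e_i+e_{L+j})/\sqrt2$. Draw $\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_L$ uniformly from $\{1,\dots,100L\}$ and $i^\star,j^\star$ uniformly from $\{1,\dots,L\}$, all independently.

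The stream shows the points $x(i,\alpha_i)$ with label $0$, then the points $x(i^\star,\beta_j)$ with label $1/2$, one per task. With probability at least $0.98$, $\alpha_{i^\star}$ differs from all the other $\alpha_i$ and from all the $\beta_j$. The stream is then valid, with $w^\star=(e_{i^\star}-e_{L+\alpha_{i^\star}})/\sqrt2$. Fix a random string for which the learner succeeds with probability at least $0.65$.

Let $\mathsf M$ be the final state, and let $\alpha'$ be a fresh uniform index. Fact 2, applied to the first list, shows that $(i^\star,\alpha_{i^\star},\mathsf M)$ is within $\sqrt{s/L}$ of $(i^\star,\alpha',\mathsf M)$. Applied to the second list, conditionally on $i^\star$ and the intermediate state, it shows the same for $(i^\star,\beta_{j^\star},\mathsf M)$.

However, the prediction is below $1/4$ with probability at least $0.65$ at $x(i^\star,\alpha_{i^\star})$, and with probability at most $0.35$ at $x(i^\star,\beta_{j^\star})$. Hence $2\sqrt{s/L}\ge0.3$. ∎

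### 6.7 Finite precision

Round every stored number to a multiple of $\varrho$ and clip it to $[-1/\varrho,1/\varrho]$. For a large constant $C$, take $\varrho=(2pN)^{-Cq}$ in Theorem 2, and $\varrho=(\varepsilon/(2pN))^C$ elsewhere. A stored second moment matrix then changes the relevant losses by less than $\varepsilon^2/4$.

For the two projection algorithms, define all operators in the analysis from the exact examples and the decisions actually taken. Positive semidefinite matrices satisfy $\|(I+X)^{-1}-(I+Y)^{-1}\|\le\|X-Y\|$. So the computed $\Pi$ is a contraction within $\mathrm{poly}(pN)\varrho$ of the exact one. Each maintained vector is obtained from a Gaussian vector $g$ by $O(N)$ contractions and convex combinations. Its error is therefore at most $\mathrm{poly}(pN)\,\varrho\,(1+\|g\|)$, and clipping has negligible probability.

A rounded probe still depends only on its own $g_i$ and on the decisions. Its probability of being wrong rises from below $0.008$ to at most $0.01$, which is the bound used in Step 1 of Appendix 6.5. Since $J\le\bar p$, with probability at least $0.99$ all the $\|G_i\|$ are polynomial in $\bar p$. Decoding then amplifies errors by at most $\bar p^{O(J)}$, so rounding adds less than the remaining $\nu/2$ in (10).

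In Theorem 3, the rounded increments remain independent of the $G_v$. They satisfy (11) up to a factor of $2$ and an additive $1$. The extra prediction error fits in the slack of the final inequality.
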